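# Warped wavelet thresholding in random design: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Kerkyacharian and Picard on the $\mathbb L_p$ risk of warped wavelet thresholding under a Muckenhoupt condition on the design. Known and unknown designs are treated together. The key observation is that, on the support of one wavelet, the uniform empirical distribution function is almost a translation. The only probabilistic tool is an elementary Chernoff bound. The argument also shows that neither the sample splitting nor the Hölder condition of the original theorem is needed.

*Keywords:* empirical distribution function; Muckenhoupt weights; random design; thresholding; warped wavelets

## 1. Introduction

This paper concerns the estimation of a regression function $f$ from observations at random points with distribution function $G$. Kerkyacharian and Picard (2004), hereafter KP, proposed thresholding the coefficients of $f$ in the warped system $\{\psi_{jk}(G)\}$, with $G$ replaced by an empirical distribution function when it is unknown. Their main result, Theorem 2 of KP, states that under a Muckenhoupt condition both procedures attain the $\mathbb L_p$ rate of thresholding in a uniform design.

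The original proof passes through the unconditionality and Temlyakov properties of the warped system, a general maxiset theorem, and embeddings of weighted Besov bodies into weak spaces. Its probabilistic part uses the inequalities of Rosenthal, Dvoretzky–Kiefer–Wolfowitz and Talagrand, and a variance-sensitive Vapnik–Chervonenkis bound. The random atoms then require a separate moment calculation.

Several variants have since been studied. Kulik and Raimondo (2009) allow dependent errors and use a loss weighted by the design density. They keep the Temlyakov property and, for unknown $G$, the sample splitting and the Hölder condition. Pham Ngoc (2009) studies Bayesian rules for a known design density bounded from below. For quadratic loss, see also Chagny (2013) on model selection, and Kerkyacharian and Picard (2007) on the unsplit procedure in a learning framework. We know of no other proof of the full theorem.

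Our proof uses none of the tools listed above. We bound the error pointwise on one event of high probability, take norms level by level, and sum two geometric series. To construct the event, we replace the random warp on the support of each wavelet by a translation by a multiple of $1/n$. There are only $O(n)$ such translations, so a union bound handles them all, whatever the dependence between the warp and the data.

Several ingredients are borrowed. The deterministic analysis of thresholding on an event where all coefficient errors are small goes back to Donoho (1995) and Donoho *et al.* (1995), and summation by levels is classical (Härdle *et al.* 1998). Inequality (14) below is a crude form of the oscillation bounds of Stute (1982). Writing the wavelet as a finite difference and combining this with the Muckenhoupt averaging inequality is taken from KP, whose proof also involves local increments of the empirical process. We prove what we need of each of these.

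Sections 2 and 3 give the setting, and Section 4 the results. In Section 5 the theorem of KP is deduced from two propositions, which are proved in Sections 6 and 7. Section 8, which is not needed for that theorem, removes the Hölder condition.

## 2. Model and estimators

### 2.1. Random design and warping

We observe $n\ge3$ independent and identically distributed pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\varepsilon_i ,$$
where $\varepsilon_i$ is standard normal and independent of $X_i$. The design has a density $g$ on $[a,b]$, positive almost everywhere, and distribution function $G$. The function $f$ is supported in $[a,b]$. On $[0,1]$ put
$$F=f\circ G^{-1},\qquad \omega=1/(g\circ G^{-1}),$$
and let $F=0$ elsewhere. The variables $U_i=G(X_i)$ are uniform, $\int_0^1\omega=b-a$, and a change of variables gives
$$\|v\circ G\|_{\mathbb L_p[a,b]}=\Big(\int_0^1|v|^p\omega\Big)^{1/p}=:\|v\|. \tag{1}$$

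Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis, both bounded and compactly supported. Thus $\int\phi\neq0$, and $\psi(x)=\sum_m c_m\phi(2x-m)$ with finitely many terms. We assume that $\psi$ has $N\ge1$ vanishing moments. Write
$$\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)\ \ (j\ge0),\qquad \psi_{-1,k}(x)=\phi(x-k),\qquad \beta_{jk}=\int F\psi_{jk}.$$
At level $j=-1$, the number $2^j$ is always to be read as $1$.

### 2.2. The three procedures

Let $t=t_n=(\log n/n)^{1/2}$, and choose $J$ so that $2^Jt$ stays between two fixed positive constants. Given a distribution function $\hat G$, define
$$\hat\beta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(\hat G(X_i))Y_i,\qquad 
\tilde\beta_{jk}=\hat\beta_{jk}\,1\{|\hat\beta_{jk}|\ge\kappa t\},\qquad 
\hat f=\sum_{j=-1}^J\sum_{k\in\mathbb Z}\tilde\beta_{jk}\,\psi_{jk}(\hat G).$$
In the notation of KP, this estimator is

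- $\hat f^*$ if $\hat G=G$;
- $\hat f^{@}$ if $\hat G$ is the empirical distribution function of $n$ further, independent design points;
- $\hat f''$ if $\hat G$ is the empirical distribution function of $X_1,\dots,X_n$.

In the last two cases $\phi$ and $\psi$ are taken to be Lipschitz. KP use this too, in their Section 9.2.2 and inequality (77).

We put $H=\hat G\circ G^{-1}$ on $[0,1]$. This is either the identity or the empirical distribution function of $n$ independent uniform variables. Almost surely $H(0)=0$ and $H(1)=1$.

## 3. Muckenhoupt weights and regularity

### 3.1. The condition on the design

Let $1<p<\infty$ and $1/p+1/q=1$. Condition $(\mathcal H_p)$ requires a constant $A$ such that
$$\Big(\int_I\omega\Big)^{1/p}\Big(\int_I\omega^{-q/p}\Big)^{1/q}\le A|I|\qquad\text{for all intervals }I\subset[0,1].$$
We use it only through the local averages
$$T_rv(y)=\frac1r\int_{[y-r,y+r]\cap[0,1]}|v(u)|\,du .$$

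**Lemma 1.** *Under $(\mathcal H_p)$, $\|T_rv\|\le9A\|v\|$ for every $r>0$.*

*Proof.* Hölder's inequality and $(\mathcal H_p)$ give $(\int_I|v|)^p\int_I\omega\le (A|I|)^p\int_I|v|^p\omega$. Let $I_m=[(m-1)r,(m+2)r]\cap[0,1]$ for $m\in\mathbb Z$. On $[mr,(m+1)r]$ we have $T_rv\le r^{-1}\int_{I_m}|v|$. Hence
$$\|T_rv\|^p\le(3A)^p\sum_m\int_{I_m}|v|^p\omega=3(3A)^p\|v\|^p.\qquad\square$$

### 3.2. The weighted Besov condition

Let $\Delta_hv=v(\cdot+h)-v$. After the change of variables (1), the condition $f\in B^G_{s,\pi,\infty}$ reads
$$\|\Delta_h^NF\|_{\mathbb L_\pi([0,1],\,\omega)}\le L|h|^s,\qquad |h|\le1,$$
for some $L$. If $\pi\ge p$ and $f$ is bounded, then, as $\omega$ has finite mass,
$$\|\Delta_h^NF\|\le C|h|^s\qquad\text{for all }h\in\mathbb R. \tag{2}$$

## 4. Rates of convergence

**Theorem 1** (KP, Theorem 2). *Let $1<p<\infty$, $\pi\ge p$ and $s\ge\frac12$. Suppose that $(\mathcal H_p)$ holds and that $f\in B^G_{s,\pi,\infty}$ is bounded. If $\kappa$ is large enough, then $\hat f=\hat f^*$ satisfies*
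$$\mathbb E\|\hat f-f\|_{\mathbb L_p[a,b]}^p\le C\Big(\frac{\log n}{n}\Big)^{sp/(1+2s)}. \tag{3}$$
*So does $\hat f=\hat f^{@}$, provided that $F$ is also Hölder continuous of order $\frac12$ on $[0,1]$.*

**Theorem 2.** *The Hölder condition can be omitted from Theorem 1, and (3) then holds for $\hat f''$ as well as for $\hat f^{@}$.*

The constants depend on $f$ and $g$ only through $b-a$ and upper bounds for $A$, $L$, $\|f\|_\infty$ and, where it is assumed, the Hölder constant. Below, $C$ denotes a constant of this kind, which may change from line to line.

KP leave open whether the Hölder condition is necessary, and Theorem 2 shows that it is not. For example, it covers step functions in a uniform design, with $p=\pi=2$ and $s=\frac12$.

As printed, Proposition 7 of KP bounds the effect of the random atoms only by the square root of the rate in (3). The argument below gives the full rate, including at $s=\frac12$. We do not reprove the maxiset characterization of KP or their Proposition 2, neither of which is needed here.

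## 5. Proof of Theorem 1

### 5.1. Two propositions

For a constant $R>0$ and $y\in[0,1]$, define
$$I_{jk}=\{u\in[0,1]:|2^ju-k|\le R\},\qquad 
E_j(y)=2^{j/2}\sum_{k:\,|2^jy-k|\le3R}|\beta_{jk}| .$$
For each $j$, a point lies in at most $2R+1$ of the intervals $I_{jk}$.

**Proposition 1.** *Suppose that $f$ is bounded and that $(\mathcal H_p)$ and (2) hold. Then, for every fixed $R$, we have $\|E_j\|\le C2^{-js}$ for all $j\ge-1$.*

**Proposition 2.** *Suppose that $f$ is bounded, and consider any of the three procedures. There are constants $R$ and $C_0$, with $\phi$ and $\psi$ supported in $[-R,R]$, and an event $\Omega$ with $P(\Omega^c)\le Cn^{-2p}$, on which the following hold for all $j\le J$ and all $k$.*

(i) *$\sup_y|H(y)-y|\le C_0t$, and $\psi_{jk}\circ H$ vanishes outside $I_{jk}$.*

(ii) *For every $\mu\in\mathbb R$,*
$$|\hat\beta_{jk}-\beta_{jk}|\le C_0t\Big(1+2^{3j/2}\int_{I_{jk}}|F(u)-\mu|\,du\Big). \tag{4}$$
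*For $\hat f^*$ the integral can be omitted.*

*None of these constants depends on $\kappa$.*

From now on $R$ is the constant of Proposition 2. Put $\sigma=2s/(1+2s)$, so that the right-hand side of (3) is $Ct^{\sigma p}$.

### 5.2. The error on $\Omega$

If $F$ is Hölder of order $\frac12$ and $\mu$ is a value of $F$ on $I_{jk}$, the integral in (4) is at most $C2^{-3j/2}$. So in both cases of the theorem, for $\kappa$ large enough, we have $|\hat\beta_{jk}-\beta_{jk}|\le\kappa t/2$ on $\Omega$. Moreover,
$$|\hat\beta_{jk}-\beta_{jk}|\le\kappa t/2\quad\Longrightarrow\quad|\tilde\beta_{jk}-\beta_{jk}|\le\min(|\beta_{jk}|,\,3\kappa t/2). \tag{5}$$
Indeed, a discarded coefficient has error $|\beta_{jk}|\le3\kappa t/2$, and a retained one has error at most $\kappa t/2\le|\beta_{jk}|$.

Let $F_j=\sum_k\beta_{jk}\psi_{jk}$, so that $|F_j|\le CE_j$ on $[0,1]$. By Proposition 1, $\sum_jF_j$ converges absolutely almost everywhere on $[0,1]$, and its sum must be its $\mathbb L_2$ limit $F$. Therefore, almost everywhere,
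$$\hat f\circ G^{-1}-F=\sum_{j\le J}\sum_k(\tilde\beta_{jk}-\beta_{jk})\,\psi_{jk}\circ H+\sum_{j\le J}\sum_k\beta_{jk}(\psi_{jk}\circ H-\psi_{jk})-\sum_{j>J}F_j. \tag{6}$$

By (i), only the indices with $y\in I_{jk}$ contribute at a point $y$. Also $|\psi_{jk}\circ H-\psi_{jk}|\le C2^{3j/2}t$, since either $H$ is the identity or the wavelets are Lipschitz. Using (5) in the first sum, we get
$$|\hat f\circ G^{-1}-F|\le C\sum_{j\le J}\min(E_j,2^{j/2}t)+C\sum_{j\le J}2^jt\,E_j+C\sum_{j>J}E_j. \tag{7}$$

In each of the three sums, the term of index $j$ has norm at most $C\min(2^{-js},2^{j/2}t)$. This follows from Proposition 1 and, respectively, from these facts:

- $\omega$ has finite mass;
- for $j\le J$ we have $2^jt\le C$, and $2^jt\,2^{-js}\le2^{j/2}t$ because $s\ge\frac12$;
- for $j>J$ we have $2^{-js}\le2^{-j/2}\le C2^{j/2}t$.

We now use (1) and the triangle inequality, and split the sum at $2^j=t^{-2/(1+2s)}$. On $\Omega$,
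$$\|\hat f-f\|_{\mathbb L_p[a,b]}\le C\sum_{j\ge-1}\min(2^{-js},2^{j/2}t)\le Ct^\sigma. \tag{8}$$

### 5.3. The error outside $\Omega$

Let $S=n^{-1}\sum_i|Y_i|$, whose moments are bounded uniformly in $n$. We always have $|\tilde\beta_{jk}|\le C2^{j/2}S$, so $\|\hat f\|_\infty\le C2^JS\le Cn^{1/2}S$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\hat f-f\|^p_{\mathbb L_p[a,b]}1_{\Omega^c}\big]\le Cn^{p/2}P(\Omega^c)^{1/2}\le Cn^{-p/2}\le Ct^{\sigma p}. \tag{9}$$
Together, (8) and (9) prove the theorem. $\square$

## 6. Bounds for the wavelet coefficients: proof of Proposition 1

The function $E_{-1}$ is bounded, so let $j\ge0$.

Put $Q(z)=\sum_mc_mz^m$. The Fourier transforms satisfy $\mathcal F\psi(2\xi)=\frac12Q(e^{-i\xi})\mathcal F\phi(\xi)$. Since $\mathcal F\psi(\xi)=O(|\xi|^N)$ and $\mathcal F\phi(0)\ne0$, we can factor $Q(z)=(z-1)^N\sum_md_mz^m$, with a finite sum. This means that $\psi=\Delta^N_{-1/2}\theta$, where $\theta(x)=\sum_md_m\phi(2x-m)$ is bounded and compactly supported. With $\theta_{jk}(x)=2^{j/2}\theta(2^jx-k)$ and $h=2^{-j-1}$, it follows that
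$$\beta_{jk}=\int F\,\psi_{jk}=\int(\Delta_h^NF)\,\theta_{jk}. \tag{10}$$

Let $r$ be a constant multiple of $2^{-j}$, large enough that $\psi_{jk}$ and $\theta_{jk}$ vanish outside $[y-r,y+r]$ whenever $|2^jy-k|\le3R$.

If $[y-r,y+r]\subset[0,1]$, the second integral in (10) gives $E_j(y)\le CT_r(\Delta_h^NF)(y)$.

Otherwise we use the first integral, which gives $E_j(y)\le CT_rF(y)$. If $y+r>1$, every $u\ge y-r$ satisfies $u+2r>1$, and hence $|F(u)|=|\Delta^N_{2r}F(u)|$. If $y-r<0$, then likewise $|F(u)|=|\Delta^N_{-2r}F(u)|$ for $u\le y+r$.

In all cases,
$$E_j\le C\big\{T_r(\Delta_h^NF)+T_r(\Delta^N_{2r}F)+T_r(\Delta^N_{-2r}F)\big\}. \tag{11}$$
Lemma 1 and (2) now give $\|E_j\|\le C2^{-js}$. $\square$

## 7. Probability bounds: proof of Proposition 2

Put $M=\max(1,\|f\|_\infty)$. We use repeatedly that $1/n\le t^2\le t\le C2^{-j}$ for $j\le J$.

**Lemma 2.** *Let $(V_i,Z_i)$, $1\le i\le n$, be independent and identically distributed. Suppose that $V_i$ is uniform on $[0,1]$ and that $|Z_i|\le M+|\varepsilon_i|$, where $\varepsilon_i$ is standard normal and independent of $V_i$. Let $\chi$ be a function with $|\chi|\le1$ which vanishes outside an interval of length $\ell\ge t^2$. Then, for some $K=K(p,M)$,*
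$$P\Big(\Big|\frac1n\sum_i\chi(V_i)Z_i-\mathbb E\,\chi(V_1)Z_1\Big|>Kt\sqrt\ell\Big)\le2n^{-2p-2}. \tag{12}$$

*Proof.* Let $W=\chi(V_1)Z_1$ and $\gamma=\mathbb E[(M+|\varepsilon_1|)^2e^{M+|\varepsilon_1|}]$. Take $\lambda=\pm t/\sqrt\ell$, so that $|\lambda|\le1$. From $e^x\le1+x+x^2e^{|x|}$ we get
$$\mathbb Ee^{\lambda W}\le1+\lambda\mathbb EW+\gamma\lambda^2\ell\le\exp(\lambda\mathbb EW+\gamma t^2). \tag{13}$$
By Markov's inequality, each tail in (12) is at most $e^{(\gamma-K)nt^2}=n^{\gamma-K}$. Take $K=\gamma+2p+2$. $\square$

We shall apply the lemma at most $Cn^2$ times, and $\Omega$ is the event on which none of the corresponding deviations occurs. Thus $P(\Omega^c)\le Cn^{-2p}$.

### 7.1. Increments of $H$

We first show that, on $\Omega$,
$$|H(v)-H(u)-(v-u)|\le Ct\big(|v-u|^{1/2}+t\big),\qquad u,v\in[0,1]. \tag{14}$$
This is trivial if $H$ is the identity. Otherwise, for multiples $u<v$ of $1/n$, apply Lemma 2 to the sample defining $H$, with $Z_i=1$, $\chi=1_{(u,v]}$ and $\ell=v-u+t^2$. Any other interval $(u,v]$ lies between two such intervals, the smaller possibly empty, whose lengths differ from $v-u$ by at most $2/n\le2t^2$. This gives (14).

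Taking $u=0$, we obtain $\sup_y|H(y)-y|\le C_1t$ for some $C_1\ge1$. As $2^jt\le C$, we can fix $R$ so large that, for all $j\le J$ and $|\delta|\le C_1t$,
$$\psi_{jk}(u+\delta)=0\qquad\text{whenever } u\in\mathbb R,\ |2^ju-k|>R, \tag{15}$$
and also $R2^{-j}\ge t$. This proves (i).

### 7.2. Translated wavelets

Let $j\le J$, and let $\delta\in[-1,1]$ be a multiple of $1/n$. Apply Lemma 2 with $V_i=U_i$ and $\ell=2R2^{-j}$ in two ways. First take $Z_i=Y_i$ and $\chi=\psi_{jk}(\cdot+\delta)/\sup|\psi_{jk}|$. Then take $Z_i=|Y_i|$ and $\chi=1_{I_{jk}}$. On $\Omega$ we obtain
$$\Big|\frac1n\sum_i\psi_{jk}(U_i+\delta)Y_i-\int_0^1\psi_{jk}(u+\delta)F(u)\,du\Big|\le Ct, \tag{16}$$
$$\frac1n\sum_i1_{I_{jk}}(U_i)|Y_i|\le C2^{-j}+Ct2^{-j/2}\le C2^{-j}. \tag{17}$$
Only $O(n2^J)=O(n^2)$ of these inequalities are non-trivial. For $\hat f^*$, assertion (ii) is (16) with $\delta=0$.

### 7.3. Replacing the warp by a translation

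Now let $H$ be an empirical distribution function. Work on $\Omega$, and fix $j\le J$ and $k$. If $I_{jk}$ is empty, then $\hat\beta_{jk}=\beta_{jk}=0$.

Otherwise choose a point $z\in I_{jk}$ as follows. If $I_{jk}$ contains $0$ or $1$, let $z$ be such an endpoint. If not, $I_{jk}$ has length $2R2^{-j}\ge1/n$, and we let $z$ be any multiple of $1/n$ in it. Put
$$\delta=H(z)-z.$$
This is a multiple of $1/n$, and $|\delta|\le\min(1,C_1t)$.

By (14), $|H(u)-(u+\delta)|\le Ct2^{-j/2}$ on $I_{jk}$. Since $\psi_{jk}$ has Lipschitz constant at most $C2^{3j/2}$, (i) and (15) give
$$|\psi_{jk}(H(u))-\psi_{jk}(u+\delta)|\le C2^jt\,1_{I_{jk}}(u),\qquad u\in[0,1].$$
By (17), replacing $H(U_i)$ by $U_i+\delta$ in $\hat\beta_{jk}$ therefore changes it by at most $Ct$. Inequality (16) holds for all the translations simultaneously, so it applies to our random $\delta$. Hence
$$|\hat\beta_{jk}-\beta_{jk}|\le Ct+\Big|\int_0^1DF\Big|,\qquad D=\psi_{jk}(\cdot+\delta)-\psi_{jk}.$$

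Finally, $\int_0^1D=0$. Indeed, if $z\in\{0,1\}$ then $\delta=0$, and otherwise both terms of $D$ are supported in $I_{jk}\subset(0,1)$, by (15). So $F$ may be replaced by $F-\mu$ in the last integral. As $|D|\le C2^{3j/2}t\,1_{I_{jk}}$ on $[0,1]$, this proves (4). $\square$

## 8. Removing the Hölder condition: proof of Theorem 2

Proposition 2 covers $\hat f''$, so only the use of Hölder continuity in Section 5.2 has to be replaced. Let $r_j=2R2^{-j}$ and
$$\operatorname{osc}_j(y)=2^j\int_{[y-r_j,y+r_j]\cap[0,1]}|F(u)-F(y)|\,du.$$

Take $\kappa\ge4C_0$ and work on $\Omega$. For $y\in I_{jk}$, inequality (4) with $\mu=F(y)$ gives
$$|\hat\beta_{jk}-\beta_{jk}|\le\kappa t/4+\eta,\qquad \eta=C_0t\,2^{j/2}\operatorname{osc}_j(y).$$
If $\eta\le\kappa t/4$, then (5) applies. Otherwise $|\tilde\beta_{jk}-\beta_{jk}|\le\kappa t+|\hat\beta_{jk}-\beta_{jk}|\le6\eta$. Consequently (7) remains true after adding to its right-hand side the term
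$$Ct\sum_{j\le J}2^j\operatorname{osc}_j. \tag{18}$$

We bound $\operatorname{osc}_j$ by the usual argument for inverse theorems of approximation (DeVore and Lorentz 1993). Let $u,y\in[0,1]$ with $|u-y|\le r_j$. For $l\le j$, every $k$ contributing to $F_l(u)$ or $F_l(y)$ satisfies $|2^ly-k|\le3R$, so
$$|F_l(u)-F_l(y)|\le C2^{l-j}E_l(y).$$
For $l>j$ we use $|F_l(u)-F_l(y)|\le C\{E_l(u)+E_l(y)\}$. Summing over $l$ and integrating in $u$, we find that almost everywhere
$$\operatorname{osc}_j\le C\sum_{l\le j}2^{l-j}E_l+C\sum_{l>j}(E_l+T_{r_j}E_l).$$

Since $s\ge\frac12$, we have $\sigma\le s$, so Proposition 1 gives $\|E_l\|\le C2^{-l\sigma}$. As $0<\sigma<1$, Lemma 1 then yields $\|\operatorname{osc}_j\|\le C2^{-j\sigma}$. The norm of (18) is thus at most $Ct\,2^{J(1-\sigma)}\le Ct^\sigma$. So (8) still holds, and (9) is unchanged. $\square$

## References

Chagny, G. (2013) Penalization versus Goldenshluger–Lepski strategies in warped bases regression. *ESAIM Probab. Statist.*, **17**, 328–358.

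DeVore, R.A. and Lorentz, G.G. (1993) *Constructive Approximation.* Berlin: Springer-Verlag.

Donoho, D.L. (1995) De-noising by soft-thresholding. *IEEE Trans. Inform. Theory*, **41**, 613–627.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, **57**, 301–369.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998) *Wavelets, Approximation, and Statistical Applications*, Lecture Notes in Statist. 129. New York: Springer-Verlag.

Kerkyacharian, G. and Picard, D. (2004) Regression in random design and warped wavelets. *Bernoulli*, **10**, 1053–1105.

Kerkyacharian, G. and Picard, D. (2007) Thresholding in learning theory. *Constr. Approx.*, **26**, 173–203. arXiv:math/0510271.

Kulik, R. and Raimondo, M. (2009) Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.*, **37**, 3396–3430.

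Pham Ngoc, T.M. (2009) Regression in random design and Bayesian warped wavelets estimators. *Electron. J. Statist.*, **3**, 1084–1112.

Stute, W. (1982) The oscillation behavior of empirical processes. *Ann. Probab.*, **10**, 86–107.
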